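# Sharp iteration bounds for the damped Newton method based on the generalized Fischer–Burmeister function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Pan observed that a Newton method built on the generalized Fischer–Burmeister (FB) function $\phi_p$ becomes faster as $p$ decreases, but deteriorates when $p$ is too close to 1. We prove worst-case versions of both observations. Consider linear complementarity problems with an M-matrix of $\infty$-norm at most $\Lambda\ge3$ and error-bound constant at most $\nu$, started where all components of the natural residual lie in $[-2,-1/2]$. With the best step sizes, the worst-case number of damped Newton steps needed to reach residual $1/8$ is, up to absolute constants,
$$\nu\,\min\Big\{\Lambda,\ \frac{p}{p-1}\,\Lambda^{1-1/p}\Big\}.$$
For fixed $p$, a dimension-free upper bound with the same power of $\Lambda$ holds for uniform $P$-functions with bounded Lipschitz Jacobian, provided no initial residual vanishes. A lower bound of order $\nu\Lambda^{1-1/p}$ holds for every Lipschitz, positively homogeneous NCP-function that satisfies the usual sign conditions and gives local convergence of order $p$. In this class, strong semismoothness therefore costs $\Omega(\sqrt\Lambda)$ steps. The functions $\phi_p$ with $p<2$ do better and, contrary to an earlier statement, are not strongly semismooth.

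*Keywords:* Complementarity problem; Generalized Fischer–Burmeister function; Semismooth Newton method; Iteration complexity

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$
Equivalently, the natural residual $r(x):=\min\{x,F(x)\}$ must vanish. When $F(x)=Mx+q$, the problem is a linear complementarity problem (LCP). Semismooth Newton methods [9,15] and their regularized versions [3,17] treat (1) through functions of the following kind.

**Definition 1.1.** An *NCP-function* is a function $\phi:\mathbb R^2\to\mathbb R$ whose zero set is $\{(a,b): a\ge0,\ b\ge0,\ ab=0\}$.

Each NCP-function turns (1) into the system $\Phi(x)=0$, where $\Phi_i(x):=\phi(x_i,F_i(x))$. The *damped Newton method* linearizes this system at $x^k$, solves for a direction $\Delta x^k$, and sets $x^{k+1}=x^k+\alpha_k\Delta x^k$ with $\alpha_k\in[0,1]$. The FB function [11] is the member $p=2$ of the family
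$$\phi_p(a,b):=\|(a,b)\|_p-a-b,\qquad p>1,$$
studied in [2]. We write $\Phi_p$ for the corresponding system.

Chen and Pan [3] asked how $p$ affects Newton's method, and whether $\phi_2$ is the best choice. In their experiments $p=1.1$ usually needed fewer iterations than $p=2$, which in turn needed fewer than $p=5$. Values still closer to 1 were less robust. A similar preference for $p\le2$ was reported for a smoothing method in [4]. The convergence theorems of [3] do not distinguish between values of $p$.

The closest upper bound known to us is that of Burke and Xu [1], who estimate the iteration count of a noninterior smoothing method by condition measures of $M$. On the negative side, Newton's method for the minimum function is known to need more and more iterations on obstacle problems as the mesh is refined [14,16]. We know of no earlier matching bounds that separate the members of the family $\phi_p$. Complexity results for other kinds of algorithms can be found in [5,18] for Laplacians and symmetric M-matrices, and in [10] for sufficient matrices. Our lower bounds do not apply to those algorithms.

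The purpose of this paper is to determine the dependence on $p$. We use a bound $\Lambda$ on $\|F'\|_\infty$ and a bound $\nu$ on the error-bound constant of Chen and Xiang [6], and we put
$$\theta:=1-\frac1p,\qquad W_p(\Lambda):=\min\Big\{\Lambda,\ \frac{\Lambda^\theta}{\theta}\Big\}. \tag{2}$$
For M-matrix LCPs started from uniformly infeasible points, Theorem 5.1 shows that the worst-case iteration count with optimal step sizes is $\nu W_p(\Lambda)$, up to constants independent of $p$, $\nu$ and $\Lambda$. This expression has order $\nu\sqrt\Lambda$ at $p=2$. It falls to order $\nu\ln\Lambda$ at $\theta=1/\ln\Lambda$, and rises back to $\nu\Lambda$ as $p\to1$.

Theorem 5.2 places the exponent in a wider setting. Among the homogeneous NCP-functions described in Section 2, local convergence of order $p$ forces $\Omega(\nu\Lambda^{1-1/p})$ iterations. For fixed $\nu$ and $p$, the function $\phi_p$ attains this order on all $P$-matrix LCPs whose initial residuals have comparable size. In this sense the generalized FB family gives the optimal trade-off between local and global speed.

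The lower bounds hold for all step sizes in $[0,1]$, and they cover Algorithm 4.1 of [3] when its initial regularization parameter is at most 1. The upper bounds use the step-size rules of Section 4 and are not claimed for the Armijo rule of [3].

In what follows, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $\mathbf 1$ is the vector of ones, and vector inequalities are componentwise. The symbol $\partial$ denotes Clarke's generalized gradient [7]. We always assume $\nu\ge1$ and $\Lambda\ge1$.

## 2. Preliminaries

This section introduces the classes of matrices, NCP-functions and iterations used below.

**Definition 2.1.** A square matrix is a *$P$-matrix* (*$P_0$-matrix*) if all its principal minors are positive (nonnegative). It is a *$Z$-matrix* if its off-diagonal entries are nonpositive, and an *M-matrix* if it is both a $Z$-matrix and a $P$-matrix.

An LCP with a $P$-matrix has a unique solution $x^*$, and an M-matrix has a nonnegative inverse [8]. Let $M$ be a $P$-matrix and let $D$ be diagonal with entries in $[0,1]$. Each principal minor of $I-D+DM$ is a convex combination of 1 and principal minors of $M$, so $I-D+DM$ is a $P$-matrix. Hence
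$$\nu(M):=\max_D\|(I-D+DM)^{-1}\|$$
is finite, and it is at least 1.

**Lemma 2.1** (*Chen and Xiang [6]*). *For an LCP with a $P$-matrix $M$, we have $\|x-x^*\|\le\nu(M)\|r(x)\|$ for all $x$.*

If $M_{ii}-\sum_{j\ne i}|M_{ij}|\ge1/\nu$ for all $i$, the same inequalities hold for $I-D+DM$. Looking at a component of largest modulus then gives $\nu(M)\le\nu$.

**Definition 2.2.** An NCP-function $\phi$ is *admissible* if it is Lipschitz and positively homogeneous of degree one, and there is $c_\phi\in(0,1]$ such that
$$A\ge0,\quad B\ge0,\quad A+B\ge c_\phi\qquad\text{whenever }(-A,-B)\in\partial\phi(a,b).$$

**Property 2.1.** *Let $\phi$ be admissible.*

(a) *If $(-A,-B)\in\partial\phi(a,b)$, then $\phi(a,b)=-(Aa+Bb)$.*

(b) *There is $C$ such that $c_\phi|\min\{a,b\}|\le|\phi(a,b)|\le C|\min\{a,b\}|$.*

(c) *If $M$ is a $P$-matrix and the $(-A_i,-B_i)$ are generalized gradients of $\phi$, then $\operatorname{diag}(A_i)+\operatorname{diag}(B_i)M$ is a $P$-matrix. Its inverse has norm at most $\nu(M)/\min_i(A_i+B_i)$.*

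**Proof.** Part (a) is Euler's identity, which passes to limits and convex combinations of gradients. For (b), let $m=\min\{a,b\}\neq0$. Since $\phi(a-m,b-m)=0$, Lebourg's mean value theorem [7, Theorem 2.3.7] gives
$$\phi(a,b)=-(A+B)m, \tag{3}$$
where $(-A,-B)$ is a generalized gradient at an interior point of the segment joining the two points. For (c), factor out $\operatorname{diag}(A_i+B_i)$ on the left. □

Consider the one-dimensional problem $F\equiv1$, whose solution is 0. By Property 2.1(a), a full Newton step from $t$ lands at $-B/A$, where $(-A,-B)\in\partial\phi(t,1)$. The size of $B$ thus determines the local order of convergence.

**Definition 2.3.** Let $\phi$ be admissible and $p>1$.

(a) $\phi$ has *order at least $p$* if there are $C,t_0>0$ such that $B\le C|t|^p$ for $|t|\le t_0$ and $(-A,-B)\in\partial\phi(t,1)$.

(b) $\phi$ is of *type $p$* if the following conditions hold:

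- Away from the origin, $\phi$ is differentiable and $\nabla\phi=(-A,-B)$ is locally Hölder continuous with some exponent $\omega\in(0,1]$.
- $B>0$ outside the ray $\{(0,b):b\ge0\}$.
- For some $C>0$ and $t_0\in(0,1]$, the function $g(t):=\phi(t,1)$ is $C^2$ on $0<|t|\le t_0$ and satisfies $C^{-1}|t|^{p-2}\le g''(t)\le C|t|^{p-2}$ there.

For a function of type $p$,
$$B(t,1)=tg'(t)-g(t)=\int_0^t\xi g''(\xi)\,d\xi$$
lies between two positive multiples of $|t|^p$ when $|t|\le t_0$. Its order is therefore exactly $p$.

Strong semismoothness at $z^*=(0,1)$ requires $\phi(z)-V(z-z^*)=O(\|z-z^*\|^2)$ for $V=(-A,-B)\in\partial\phi(z)$. By Property 2.1(a), the left side equals $-B$. Thus *every strongly semismooth admissible function has order at least 2*.

**Property 2.2.** *The function $\phi_p$ is convex, admissible and of type $p$, with $\omega=\min\{1,p-1\}$. At $z=(a,b)\ne0$ its gradient $(-A,-B)$ satisfies:*

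(a) *$A,B\in[0,2]$, with $A\ge1$ if $a\le0$ and $B\ge1$ if $b\le0$;*

(b) *$B\ge\theta(|a|/\|z\|_p)^p$, and $B\le\theta(|a|/b)^p$ if $b>0$.*

*Moreover, $\phi_p(a,b)>0$ exactly when $m=\min\{a,b\}<0$, and then $|m|\le\phi_p(a,b)\le4|m|$.*

**Proof.** We have $B=1-\operatorname{sgn}(b)(|b|/\|z\|_p)^{p-1}$ and the symmetric formula for $A$. These give (a) and the first two conditions of Definition 2.3(b). The third follows from
$$g''(t)=(p-1)|t|^{p-2}(1+|t|^p)^{1/p-2}.$$
Bernoulli's inequality gives (b), because $B\ge1-(1-(|a|/\|z\|_p)^p)^\theta$, while $B=1-(1+(|a|/b)^p)^{-\theta}$ for $b>0$. By (b) and symmetry, $A+B\ge\theta$, and this passes to the origin by taking the convex hull. The last assertion follows from (3) and (a). □

**Remark 2.1.** For $1<p<2$, the function $\phi_p$ is consequently not strongly semismooth at $(0,1)$. This corrects [3, Property 2.1(c)], on which the quadratic rate in [3, Theorem 4.3] relies. Direct differentiation shows that the functions $\sqrt{(a-b)^2+\lambda ab}-a-b$, $0<\lambda<4$, of Kanzow and Kleinmichel [12] are admissible and of type 2. The function $-\min\{a,b\}$ is admissible and has order at least $p$ for every $p$.

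**Definition 2.4.** A *Newton sequence* for an admissible $\phi$ starts from $(\varepsilon^0,x^0)$ with $0\le\varepsilon^0\le1$. At the current point $(\varepsilon,x)$, let $y=F(x)+\varepsilon x$. Choose $(-A_i,-B_i)\in\partial\phi(x_i,y_i)$, $\Delta\varepsilon\in[-\varepsilon,0]$ and $\alpha\in[0,1]$. Solve
$$\phi(x_i,y_i)-A_i\Delta x_i-B_i\big[(F'(x)+\varepsilon I)\Delta x+\Delta\varepsilon\,x\big]_i=0,\qquad i=1,\dots,n,$$
and move to $(\varepsilon,x)+\alpha(\Delta\varepsilon,\Delta x)$.

The case $\varepsilon^0=0$ is the damped Newton method. Algorithm 4.1 of [3] with $\bar\varepsilon\le1$ also generates a Newton sequence, by [3, Eq. (26) and Proposition 4.4]. For an LCP, Property 2.1(a) shows that the *Newton point* $\hat x:=x+\Delta x$ satisfies
$$A_i\hat x_i+B_i\big(F_i(\hat x)+\varepsilon\hat x_i+\Delta\varepsilon\,x_i\big)=0. \tag{4}$$

## 3. Properties of the linearization error

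In this section we estimate the error that a Newton step makes in one component. For $z=(a,b)$, $w=(u,v)$ and $(-A,-B)=\nabla\phi(z)$, put
$$E(z,w):=\phi(z+w)-\phi(z)+Au+Bv.$$
The steps of Section 4 will satisfy
$$|\phi(z)|\ge\mu>0,\qquad |u|\le s,\qquad |v|\le\Lambda s,\qquad |Au+Bv|\le s. \tag{5}$$
These conditions bound $v$ in two ways, through $\Lambda$ and through $1/B$. Interpolating between the two bounds produces the exponent $\theta$.

**Proposition 3.1.** *Let $\phi=\phi_p$ and $W=W_p(\Lambda)$. If (5) holds and $16Ws\le\mu$, then the segment $[z,z+w]$ avoids the origin and*
$$0\le E(z,w)\le8Ws\,V,$$
*where $V$ is the sum of the total variations of $A$ and $B$ along this segment.*

**Proof.** Convexity gives $E\ge0$. From (5) and $A\le2$ we get $B|v|\le3s$. Property 2.2(b) then yields
$$\frac{|a||v|}{\|z\|_p}=\Big(\frac{|a|^p}{\|z\|_p^p}|v|\Big)^{1/p}|v|^\theta\le\Big(\frac{3s}\theta\Big)^{1/p}(\Lambda s)^\theta\le\frac{3\Lambda^\theta}{\theta}s.$$
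The left side is also at most $\Lambda s$. Since $W\ge1$, it follows that
$$|av|\le3Ws\|z\|_1,\qquad |bu-av|\le4Ws\|z\|_1. \tag{6}$$

We have $\mu\le2\|z\|_1$, so $|u|\le2s\|z\|_1/\mu$. If $b>0$, then $\mu\le|\phi_p(a,b)-\phi_p(0,b)|\le2|a|$, and (6) gives $|v|\le6Ws\|z\|_1/\mu$. If $b\le0$, then $B\ge1$, so $|v|\le3s$ and the same bound holds. Hence
$$\|w\|_1\le 8Ws\|z\|_1/\mu\le\|z\|_1/2.$$

Let $z_\xi=(a_\xi,b_\xi)=z+\xi w$ for $0\le\xi\le1$. Then $\|z_\xi\|_1\ge\|z\|_1/2$, and the explicit formulas show that $A$ and $B$ are absolutely continuous in $\xi$. Differentiating Euler's identity gives $A'a_\xi+B'b_\xi=0$ almost everywhere. Thus $(A',B')$ is a multiple of $(b_\xi,-a_\xi)$. Since $b_\xi u-a_\xi v=bu-av$, we obtain from (6)
$$|A'u+B'v|=(|A'|+|B'|)\frac{|bu-av|}{\|z_\xi\|_1}\le8Ws(|A'|+|B'|).$$
The result follows from $E=-\int_0^1(1-\xi)(A'u+B'v)\,d\xi$. □

**Proposition 3.2.** *Let $\phi$ be of type $p$. There is a constant $C_1$, depending only on $\phi$, such that (5) and $C_1\Lambda^\theta s\le\mu$ imply*
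$$|E(z,w)|\le C_1s\big[\Lambda^\theta s/\mu+(s/\mu)^\omega\big].$$

**Proof.** We write $\lesssim$ for inequality up to a factor depending only on $\phi$. By (5), $B|v|\lesssim s$. We distinguish two cases.

*Case* (i): $|a|\ge t_0b/3$. By homogeneity and compactness, $B$ is bounded away from zero on this cone. Hence $\|w\|\lesssim s$. Also $\mu\lesssim\|z\|$, so $\|w\|\le\|z\|/2$ if $C_1$ is large. The gradient is Hölder continuous on $\{1/2\le\|\cdot\|\le3/2\}$. Rescaling gives
$$|E|\lesssim\|w\|^{1+\omega}\|z\|^{-\omega}\lesssim s(s/\mu)^\omega.$$

*Case* (ii): $|a|<t_0b/3$. Put $t=a/b$. Since $\phi(0,b)=0$, we have $\mu\lesssim|a|$. Since $|t|^p\lesssim B$, we have
$$|t|^p|v|\lesssim s,\qquad |tv|=(|t|^p|v|)^{1/p}|v|^\theta\lesssim\Lambda^\theta s. \tag{7}$$
Thus $|u|/|a|$ and $|v|/b=|tv|/|a|$ are at most $1/2$ if $C_1$ is large. Along the segment we then have $b_\xi\ge b/2$, and $t_\xi=a_\xi/b_\xi$ satisfies $t_\xi/t\in[1/3,3]$. Therefore
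$$0\le\frac{d^2}{d\xi^2}\phi(z_\xi)=\frac{g''(t_\xi)(u-t_\xi v)^2}{b_\xi}\lesssim\frac{|t|^{p-1}(|u|+|tv|)^2}{|a|}.$$
By (7), $|t|^{p-1}(|u|+|tv|)\lesssim s$ and $|u|+|tv|\lesssim\Lambda^\theta s$. Hence $|E|\lesssim\Lambda^\theta s^2/\mu$. □

## 4. Damped Newton method

We now prove the upper bounds. For a starting point $x^0$ at which no component of $\Phi$ vanishes, let
$$\tau_0:=\|\Phi(x^0)\|,\qquad \mu_0:=\min_i|\Phi_i(x^0)|,\qquad \lambda_0:=\mu_0/\tau_0.$$

We begin with M-matrices. The key fact is that each pair $(x_i,F_i(x))$ reverses its direction of rotation about the origin at most once during the whole run. Part (b) below adapts the classical monotone Newton argument [13, Section 13.3] to the Newton points of a damped iteration.

**Proposition 4.1.** *Let $F(x)=Mx+q$ with an M-matrix $M$, and let $\Phi_p(x^0)>0$. Apply the damped Newton method to $\Phi_p$ with any step sizes $\alpha_k\in(0,1)$. Then:*

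(a) *$\Phi_p>0$ on every segment $[x^k,x^{k+1}]$;*

(b) *the Newton points satisfy $\hat x^{k+1}\ge\hat x^k$;*

(c) *$\sum_kV_{ik}\le16$ for each $i$, where $V_{ik}$ is the sum of the variations of $A$ and $B$ along the segment from $(x_i^k,F_i(x^k))$ to $(x_i^{k+1},F_i(x^{k+1}))$.*

**Proof.** Suppose $\Phi_p(x^k)>0$. The components of $f(\xi):=\Phi_p(x^k+\xi\Delta x^k)$ are convex, and $f'(0)=-f(0)$. Hence $f(\xi)\ge(1-\xi)f(0)$, which proves (a) by induction. In particular, $\Phi_p$ is differentiable along the whole path.

Convexity also gives $f(\alpha_k)+(1-\alpha_k)f'(\alpha_k)\ge f(0)+f'(0)=0$, that is,
$$\Phi_p(x^{k+1})+\Phi_p'(x^{k+1})(\hat x^k-x^{k+1})\ge0.$$
The same expression with $\hat x^{k+1}$ in place of $\hat x^k$ is zero. Thus $-\Phi_p'(x^{k+1})(\hat x^{k+1}-\hat x^k)\ge0$. The matrix $-\Phi_p'(x^{k+1})$ is a $Z$-matrix, hence an M-matrix by Property 2.1(c). This proves (b).

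For (c), fix $i$. By (a), the path of $(x_i,F_i(x))$ avoids the closed nonnegative quadrant, so it has a continuous polar angle in $(\pi/2,2\pi)$. Let its $k$th segment start at $(a,b)$ and have increment $(u,v)$. The angle is monotone on this segment, in the direction given by the sign of $av-bu$. Here $B>0$, and (4) reads $A\hat x_i^k+BF_i(\hat x^k)=0$. Therefore
$$av-bu=\alpha_k\big(aF_i(\hat x^k)-b\hat x_i^k\big)=\alpha_k\frac{\phi_p(a,b)}{B}\,\hat x_i^k.$$
By (b), the angle is first nonincreasing and then nondecreasing, where either phase may be absent. Each of $A$ and $B$ is a function of the angle with total variation 4 over a full turn. Each phase thus contributes at most 8. □

**Theorem 4.1.** *Let $F(x)=Mx+q$, where $M$ is an M-matrix with $\nu(M)\le\nu$ and $\|M\|\le\Lambda$. Let $p>1$ and $\Phi_p(x^0)>0$. With any constant step size*
$$0<\alpha\le\frac{\lambda_0}{512\,\nu W_p(\Lambda)},$$
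*the damped Newton iterates satisfy, for all $k$,*
$$(1-\alpha)^k\Phi_p(x^0)\le\Phi_p(x^k)\le2(1-\alpha)^k\Phi_p(x^0). \tag{8}$$

**Proof.** Write $\rho_j=(1-\alpha)^j$ and $W=W_p(\Lambda)$, and assume (8) for all indices $j\le k$. Every pair $(x_i^j,F_i(x^j))$ has a negative entry, so $A_i+B_i\ge1$. Property 2.1(c) gives $\|\Delta x^j\|\le2\nu\rho_j\tau_0$.

In each component, the $j$th step therefore satisfies (5) with $s=2\alpha\nu\rho_j\tau_0$ and $\mu=\rho_j\mu_0$. The bound on $\alpha$ gives $Ws\le\mu/256$. By Proposition 3.1,
$$\Phi_{p,i}(x^{j+1})=(1-\alpha)\Phi_{p,i}(x^j)+E_{ij},\qquad 0\le E_{ij}\le\frac{\rho_j\mu_0}{32}V_{ij}\le\frac{\rho_{j+1}\mu_0}{16}V_{ij}.$$
Divide by $\rho_{j+1}$, sum over $j\le k$, and apply Proposition 4.1(c). This yields
$$0\le\Phi_{p,i}(x^{k+1})/\rho_{k+1}-\Phi_{p,i}(x^0)\le\mu_0,$$
which proves (8) for $k+1$. □

**Remark 4.1.** If also $M\mathbf 1\ge0$, one linear solve provides a suitable starting point. Let $R=\|q\|>0$ and $x^0=-(I+M)^{-1}(q+R\mathbf 1)$. The inverse is nonnegative and has norm at most 1, so $-2R\mathbf 1\le x^0\le0$. Since $x^0+F(x^0)=-R\mathbf 1$, every $r_i(x^0)$ lies in $[-2R,-R/2]$. Hence $\lambda_0\ge1/16$ by Property 2.2.

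We next drop the sign structure and allow nonlinear maps. Assume that $F'(x)$ is a $P$-matrix and that, for all $x$ and $x'$,
$$\nu(F'(x))\le\nu,\qquad\|F'(x)\|\le\Lambda,\qquad\|F'(x)-F'(x')\|\le\Gamma\|x-x'\|. \tag{9}$$
Such constants exist for every $P$-matrix LCP. They also exist for every uniform $P$-function with bounded Lipschitz Jacobian, because its Jacobians lie in a compact set of $P$-matrices.

For $\gamma=0$, the following algorithm is the damped Newton method with a particular line search. For $\gamma=1/2$ it adds a centering term, a device borrowed from path-following methods.

**Algorithm 4.1.**

(*Step 0*) Choose $\phi$ of type $p$, $\gamma\in\{0,1/2\}$, $\sigma\in(0,1/4]$, $L\ge1$, and $x^0$ with $\mu_0>0$. Let $d$ be the vector of signs of $\Phi(x^0)$, and set $k:=0$.

(*Step 1*) Let $\tau_k:=\|\Phi(x^k)\|$. Stop if $\tau_k\le e^{-L}\tau_0$.

(*Step 2*) Solve $\Phi(x^k)+\Phi'(x^k)\Delta x^k=\gamma\tau_kd$.

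(*Step 3*) Let $\alpha_k$ be the largest $\alpha\in\{1/2,1/4,\dots\}$ such that
$$\|\Phi(x^k+\alpha\Delta x^k)-\Phi(x^k)-\alpha\Phi'(x^k)\Delta x^k\|\le\sigma\alpha\tau_k. \tag{10}$$

(*Step 4*) Set $x^{k+1}:=x^k+\alpha_k\Delta x^k$, increase $k$ by one, and return to Step 1.

Put $\mu_k:=\min_id_i\Phi_i(x^k)$ and $\lambda_k:=\mu_k/\tau_k$.

**Proposition 4.2.** *Assume (9). There is $C_2\ge1$, depending only on $\phi$, with the following property. If $\mu_k>0$ and $\tau_k\le\tau_0$, then Steps 2 and 3 are well defined and $\alpha_k\ge\lambda_k/(2T)$, where*
$$T:=C_2\Big[\frac{\nu^2(\Lambda^\theta+\Gamma\tau_0)}{\sigma}+\nu\Big(\frac\nu\sigma\Big)^{1/\omega}\Big]. \tag{11}$$

**Proof.** Since $\mu_k>0$, the map $\Phi$ is differentiable at $x^k$ and $\|\Phi'(x^k)\Delta x^k\|\le\tau_k$. Property 2.1(c) gives $\|\Delta x^k\|\le\nu\tau_k/c_\phi$.

Let $0<\alpha\le\lambda_k/T$. The increments $u=\alpha\Delta x_i^k$ and $v=\alpha(F'(x^k)\Delta x^k)_i$ satisfy (5) with $\mu=\mu_k$ and $s=\alpha\nu\tau_k/c_\phi$. Moreover, $s/\mu\le\nu/(c_\phi T)$, so Proposition 3.2 applies when $C_2$ is large. The actual increment of $F_i$ differs from $v$ by at most $\Gamma s^2/2$, and $\phi$ is Lipschitz. Up to a factor depending only on $\phi$, the left side of (10) is thus at most
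$$\alpha\tau_k\Big[\frac{\nu^2(\Lambda^\theta+\Gamma\tau_0)}T+\nu\Big(\frac\nu T\Big)^\omega\Big]\le\sigma\alpha\tau_k\,(C_2^{-1}+C_2^{-\omega}).$$
For large $C_2$, every such $\alpha$ is accepted, and the claim follows. □

**Theorem 4.2.** *Let $\phi$ be of type $p$, assume (9) and $\mu_0>0$, and define $T$ by (11).*

(a) *With $\gamma=0$ and $\sigma=\lambda_0/(16L)$, Algorithm 4.1 stops within $8LT/\lambda_0$ iterations.*

(b) *With $\gamma=1/2$ and $\sigma=1/4$, it stops within $2+64T(L+\ln(1/\lambda_0))$ iterations.*

**Proof.** Step 2 and (10) give
$$\tau_{k+1}\le\big(1-(1-\gamma-\sigma)\alpha_k\big)\tau_k,\qquad\mu_{k+1}\ge(1-\alpha_k)\mu_k+(\gamma-\sigma)\alpha_k\tau_k. \tag{12}$$

(a) Here $\tau_{k+1}\le e^{-3\alpha_k/4}\tau_k$. If iteration $k$ is performed, then $\sum_{j\le k}\alpha_j\le4L/3+1/2\le2L$. As long as $\lambda_k\ge\lambda_0/2$, (12) gives $\mu_{k+1}>0$ and
$$\lambda_{k+1}\ge\frac{(1-\alpha_k)\lambda_k-\sigma\alpha_k}{1-\alpha_k+\sigma\alpha_k}\ge\lambda_k-4\sigma\alpha_k.$$
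The total loss is at most $8\sigma L=\lambda_0/2$, so $\lambda_k\ge\lambda_0/2$ throughout, by induction. Every step size is then at least $\lambda_0/(4T)$, and the step sizes sum to at most $2L$.

(b) Now (12) gives $\mu_{k+1}>0$, $\tau_{k+1}\le(1-\alpha_k/4)\tau_k$ and $\lambda_{k+1}\ge(1-\alpha_k)\lambda_k+\alpha_k/4$. While $\lambda_k<1/8$, we have
$$\lambda_{k+1}\ge\lambda_k+\alpha_k/8\ge\big(1+1/(16T)\big)\lambda_k.$$
This phase lasts at most $1+32T\ln(1/\lambda_0)$ iterations. Afterwards $\lambda_k\ge1/8$ persists, so $\tau_{k+1}\le(1-1/(64T))\tau_k$. At most $1+64TL$ further iterations are needed. □

## 5. Worst-case examples

We now show that the power of $\Lambda$ cannot be improved. Given $\nu\ge1$, $K\ge1$ and $Q\ge16$, let $\delta:=Q/K$ and $n:=1+\lceil\nu/\delta\rceil$, and define
$$F_1(x)=\frac{x_1}\nu-\frac12,\qquad F_i(x)=\frac{x_i}\nu+K(x_i-x_{i-1})+Q\quad(2\le i\le n). \tag{13}$$
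The matrix of this LCP is a diagonally dominant M-matrix with $\nu(M)\le\nu$ and $\|M\|\le1+2K$.

The example uses the slow motion of a free boundary, which is familiar for the minimum function [14,16]. For other NCP-functions a Newton step couples all the components, and the task is to show that this coupling is too weak to help.

**Proposition 5.1.** *Let $\phi$ be admissible and $x^0=\rho_0\mathbf 1$ with $|\rho_0|\le1$. Put $J=[-2,0]$ if $\rho_0\le0$, and $J=[-2,2]$ otherwise. Suppose that*
$$\max\{128K,16Q\}\,B\le|a|A\quad\text{for }a\in J,\ b\ge Q/2,\ (-A,-B)\in\partial\phi(a,b). \tag{14}$$
*Then, for every Newton sequence for (13), $\|r(x^k)\|\le1/8$ implies $k\ge\nu K/(50Q)$.*

**Proof.** We proceed in four steps.

*Step* (i): *the solution.* We have $x_1^*=\nu/2$ and
$$x_i^*=\max\Big\{0,\ x_{i-1}^*-\frac{Q+x_{i-1}^*/\nu}{K+1/\nu}\Big\}.$$
The fraction lies in $[\delta/2,2\delta]$, so
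$$x_i^*\ge\nu/2-2\delta(i-1),\qquad x_n^*=0. \tag{15}$$
By Lemma 2.1, $\|r(x^k)\|\le1/8$ implies $\|x^k-x^*\|\le\nu/8$. No constant vector is this close to $x^*$, so $k\ge1$. We may therefore assume $\delta\le\nu$.

*Step* (ii): *a uniform bound.* Omitting the iteration index, (4) reads
$$\big(A_1+(\nu^{-1}+\varepsilon)B_1\big)\hat x_1=B_1\big(\tfrac12-\Delta\varepsilon\,x_1\big),$$
$$\big(A_i+(\nu^{-1}+\varepsilon+K)B_i\big)\hat x_i=B_i\big(K\hat x_{i-1}-Q-\Delta\varepsilon\,x_i\big)\qquad(i\ge2). \tag{16}$$
Let $R_i=\nu+(i-1)\delta\le3\nu$, and suppose $|x_i|\le R_i$ for all $i$. Then $|\hat x_1|\le(\frac12+\varepsilon\nu)/(\nu^{-1}+\varepsilon)\le R_1$. By induction on $i$,
$$|\hat x_i|\le\frac{KR_{i-1}+Q+\varepsilon R_i}{K+\varepsilon}=R_i.$$
The next iterate is a convex combination of $x$ and $\hat x$. Hence all iterates and Newton points have norm at most $3\nu$.

*Step* (iii): *the tail stays flat.* Put
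$$\zeta=\min\{1,\delta/8\},\qquad\eta=\zeta/(16\delta)\le1/128,$$
so that (14) becomes $KB\le\eta|a|A$. Starting from $\pi_0=1$ and $m_0=1$, define
$$\rho_{k+1}=(1-\alpha_k)\rho_k,\qquad\pi_{k+1}=(1-\alpha_k/2)\pi_k,$$
$$Y_k=\frac{\nu\alpha_k\pi_k}{32\delta},\qquad m_{k+1}=m_k+3+\lfloor Y_k\rfloor.$$
Note that $|\rho_k|\le\pi_k\le1$ and $1+3Y_k\le2^{m_{k+1}-m_k}$. We claim that
$$|x_i^k-\rho_k|\le\tfrac12\zeta\pi_k\big(1+2^{m_k-i}\big)\quad(m_k\le i\le n),\qquad x_i^k\in J\quad(m_k<i\le n). \tag{17}$$

This is clear for $k=0$. Assume it for $k$, and let $i>m_k$. Then $|x_i|\le2\pi_k$ and $|x_i-x_{i-1}|\le2\zeta\le\delta/4$. Consequently
$$F_i(x)+\varepsilon x_i\ge Q-4-Q/4\ge Q/2,$$
and (14) applies. Equation (16) takes the form
$$\hat x_i=w_i(\hat x_{i-1}-\delta_i),\qquad\tfrac12\delta\le\delta_i\le\tfrac32\delta,\qquad0\le w_i\le\eta|x_i|\le\beta, \tag{18}$$
where $\delta_i=\delta+\Delta\varepsilon\,x_i/K$ and $\beta:=\zeta\pi_k/(8\delta)\le\pi_k/64$.

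Iterating (18) from $|\hat x_{m_k}|\le3\nu$ gives, for $j\ge2$,
$$|\hat x_{m_k+j}|\le2\beta\delta+3\nu\beta^j\le\tfrac14\zeta\pi_k+12\nu\beta^22^{-j}.$$
Since $\beta^2\le\zeta\pi_k^2/(512\delta)$, we obtain
$$\alpha_k|\hat x_{m_k+j}|\le\tfrac14\zeta\pi_k\big(\alpha_k+3Y_k2^{-j}\big). \tag{19}$$
For $i=m_k+j\ge m_{k+1}$, combine (17), (19) and $\pi_k/2\le\pi_{k+1}$ to get
$$\begin{aligned}|x_i^{k+1}-\rho_{k+1}|&\le(1-\alpha_k)|x_i-\rho_k|+\alpha_k|\hat x_i|\\&\le\tfrac12\zeta\pi_{k+1}\big(1+(1+3Y_k)2^{-j}\big)\\&\le\tfrac12\zeta\pi_{k+1}\big(1+2^{m_{k+1}-i}\big).\end{aligned}$$
In particular, $|x_i^{k+1}|\le2$.

It remains to check the sign when $\rho_0\le0$ and $i>m_{k+1}$. By (19), $\alpha_k|\hat x_{i-1}|\le\zeta/2$. If $\alpha_k\ge1/2$, then $|\hat x_{i-1}|\le\zeta\le\delta_i$, so $\hat x_i\le0$ by (18). If $\alpha_k<1/2$, then (18) gives $\alpha_k\hat x_i\le\eta|x_i|\le(1-\alpha_k)|x_i|$. Since $x_i\le0$, both cases give $x_i^{k+1}\le0$. This proves (17).

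*Step* (iv): *counting iterations.* Since $\sum_{j<k}\alpha_j\pi_j=2(1-\pi_k)\le2$, we have
$$m_k-1\le3k+\nu/(16\delta). \tag{20}$$
Suppose $\|x^k-x^*\|\le\nu/8$. If $m_k\le n$, then (15) and (17) yield
$$\nu/2-2\delta(m_k-1)\le x_{m_k}^*-x_n^*\le\nu/4+2\zeta.$$
Thus $\nu/4\le2\delta(m_k-1)+\delta/4$. This inequality also holds if $m_k>n$, by the choice of $n$. Inserting (20) and using $k\ge1$ gives $\nu/8\le25k\delta/4$, as required. □

We can now state the main results. For $\nu\ge1$ and $\Lambda\ge3$, let $\mathcal P(\nu,\Lambda)$ consist of all triples $(M,q,x^0)$, in any dimension, such that $M$ is a $P$-matrix and
$$\nu(M)\le\nu,\qquad\|M\|\le\Lambda,\qquad\tfrac12\le|r_i(x^0)|\le2\quad\text{for all }i.$$
Let $\mathcal M(\nu,\Lambda)$ be the subclass in which $M$ is an M-matrix and $r(x^0)<0$. The common size of the residuals is only a normalization, because multiplying $q$ and $x^0$ by a positive number multiplies all iterates by that number.

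For each triple, take the smallest $k$ for which some run of the damped Newton method gives $\|r(x^k)\|\le1/8$. Let $N(\phi,\mathcal C)$ be the supremum of this number over a class $\mathcal C$. The step sizes may thus be chosen with full knowledge of the problem.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $p>1$, $\nu\ge1$ and $\Lambda\ge3$,*
$$c\,\nu W_p(\Lambda)\le N\big(\phi_p,\mathcal M(\nu,\Lambda)\big)\le C\,\nu W_p(\Lambda).$$
*A constant step size achieves the upper bound. The lower bound holds for all Newton sequences of Definition 2.4.*

**Proof.** On $\mathcal M(\nu,\Lambda)$, Property 2.2 gives $\tau_0\le8$ and $\lambda_0\ge1/16$. Apply Theorem 4.1 with $\alpha=2^{-13}/(\nu W_p(\Lambda))$. Then $\|r(x^k)\|\le16(1-\alpha)^k$, which is at most $1/8$ once $k\ge5/\alpha$.

For the lower bound, take (13) with
$$K=\frac{\Lambda-1}2,\qquad Q=\max\{2^{20},\,4(64\theta K)^{1/p}\},\qquad x^0=-\mathbf 1.$$
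All $r_i(x^0)$ lie in $[-3/2,-1]$, so this triple belongs to $\mathcal M(\nu,\Lambda)$. For $a\in[-2,0]$ and $b\ge Q/2$, Property 2.2 gives $A\ge1$ and $B\le\theta(4/Q)^p|a|/2$. Hence $128KB\le|a|$. Using $\theta\le p-1$ and $\xi e^{-\xi}\le1/e$, we also get
$$16QB\le32(p-1)(Q/4)^{1-p}|a|\le\frac{32|a|}{e\ln(Q/4)}\le|a|.$$
So (14) holds.

Finally, $\theta^{1/p}=\theta\cdot\theta^{-\theta}\le2\theta$, and hence $4(64\theta K)^{1/p}\le512\,\theta K^{1/p}$. Since $K\ge\Lambda/3$,
$$K/Q\ge2^{-20}W_p(K)\ge2^{-20}W_p(\Lambda)/3.$$
Proposition 5.1 completes the proof. □

**Theorem 5.2.** *Let $\phi$ be admissible, $p>1$, $\nu\ge1$ and $\Lambda\ge3$. The following bounds hold with constants $c,C>0$ depending only on $\phi$ and $p$.*

(a) *If $\phi$ has order at least $p$, then*
$$N\big(\phi,\mathcal P(\nu,\Lambda)\big)\ge N\big(\phi,\mathcal M(\nu,\Lambda)\big)\ge c\,\nu\Lambda^{1-1/p}.$$
*This bound holds for all Newton sequences. It applies with $p=2$ whenever $\phi$ is strongly semismooth.*

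(b) *If $\phi$ is of type $p$, then*
$$N\big(\phi,\mathcal P(\nu,\Lambda)\big)\le C\big(\nu^2\Lambda^{1-1/p}+\nu^{1+1/\omega}\big).$$

**Proof.** (a) Take (13) with $K=(\Lambda-1)/2$, $Q=C_3K^{1/p}$ and $x^0=-\mathbf 1$, where $C_3\ge16$ is large. Let $|a|\le2$ and $b\ge Q/2$. Homogeneity and Definition 2.3(a) give $B\le C_4Q^{-p}|a|$, with $C_4$ depending only on $\phi$ and $p$. For large $C_3$ this implies $A\ge c_\phi-B\ge c_\phi/2$. Moreover,
$$KB\le C_4C_3^{-p}|a|,\qquad QB\le C_4C_3^{1-p}|a|.$$
Thus (14) holds for a choice of $C_3$ depending only on $\phi$ and $p$. Proposition 5.1 gives $k\ge\nu K^\theta/(50C_3)$.

(b) By Property 2.1(b), both $\tau_0$ and $1/\lambda_0$ are bounded on $\mathcal P(\nu,\Lambda)$ by constants depending only on $\phi$. Choose a constant $L\ge1$ with $e^{-L}\tau_0\le c_\phi/8$, and apply Theorem 4.2(a). □

The proof of (a) also works for $x^0=\mathbf 1$, which is strictly feasible when $\nu=1$. So feasible starting points do not improve the worst-case exponent.

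We end with a consequence for Tikhonov regularization. Let $M_0$ range over the $Z$-matrices with $M_0\mathbf 1\ge0$ and $\|M_0\|\le2$. These are $P_0$-matrices and may be singular. The map $F_\varepsilon(x)=(M_0+\varepsilon I)x+q$ and its multiple $F_\varepsilon/\varepsilon$ define the same complementarity problem, but they lead to different Newton iterations.

**Corollary 5.1.** *Fix $0<\varepsilon\le1$. Count iterations as in Theorem 5.1, measuring the initial and final residuals for the map to which the method is applied. Up to absolute constants, the worst-case count for $\phi_p$ is $\varepsilon^{-1}$ for the maps $F_\varepsilon$, and $\min\{\varepsilon^{-1},\varepsilon^{-\theta}/\theta\}$ for the maps $F_\varepsilon/\varepsilon$.*

**Proof.** By diagonal dominance, the two families lie in $\mathcal M(1/\varepsilon,3)$ and $\mathcal M(1,1+2/\varepsilon)$, respectively. For these parameters, the examples in the proof of Theorem 5.1 have the required form. In both cases $M_0$ has a zero first row and $(M_0x)_i=x_i-x_{i-1}$ for $i\ge2$. □

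## 6. Conclusions

For M-matrix LCPs with uniformly infeasible starting points, we have determined the worst-case cost of the damped Newton method based on $\phi_p$, simultaneously in $p$, $\nu$ and $\Lambda$. The formula displays both effects seen in [3]. Its minimizer is $p=\ln\Lambda/(\ln\Lambda-1)$, which is about $1.1$ for $\Lambda=10^5$. Our constants are large, however, and the results do not predict iteration counts on particular test problems.

For fixed $\nu$ and large $\Lambda$, the FB function is optimal on $\mathcal P(\nu,\Lambda)$, up to a constant factor, among the strongly semismooth admissible functions. Each $\phi_p$ with $p<2$ is asymptotically faster than every one of them, at the price of local order $p$ in place of 2.

Three questions remain open: the exact dependence on $\nu$ for general $P$-matrices, the exact complexity under the Armijo rule of [3], and the corresponding theory for NCP-functions that are not homogeneous of degree one.
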